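\documentclass{scrartcl}
\usepackage{tikz}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newcommand{\spn}{\textsc{spn}}
\newcommand{\spns}{{\spn}s}
\newcommand{\map}{\textsc{map}}
\newcommand{\np}{\textsc{np}}
\newcommand{\fpt}{\textsc{fpt}}
\newcommand{\wone}{\textsc{w}[1]}
\newcommand{\fptas}{\textsc{fptas}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\DeclareMathOperator{\scope}{sc}
\DeclareMathOperator{\fac}{fac}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Complexity of Maximum A Posteriori Inference in Every Class of Tree-Shaped Sum-Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which architectures make maximum a posteriori inference tractable in tree-shaped sum-product networks. The answer depends only on the \emph{scope graph}, which joins each sum node to the variables below it. Assume $\fpt\neq\wone$ and take any recursively enumerable class of architectures. We first show that exact inference is polynomial if and only if the scope graphs have bounded treedepth. We then show that there is a fully polynomial-time approximation scheme if and only if they have bounded treewidth. If the treewidth is unbounded and the class is closed under independent copies, no polynomial-time algorithm achieves a factor $2^{s^c}$ for any $c<1$, where $s$ is the input size. For classes that allow variables to be split, the same classification holds over Boolean variables. The algorithms need neither selectivity nor any other condition on the parameters.
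\end{abstract}

\section{Introduction}

A probabilistic model is often asked for a single answer, such as the occluded half of an image \cite{Poon} or the missing frequencies of a speech signal \cite{Speech}. The usual choice is the most probable completion of what was observed, and computing it is known as maximum a posteriori (\map) inference.

Sum-product networks (\spns) \cite{Poon} are designed so that the architecture alone guarantees fast marginal inference, whatever parameters are learned. It is natural to ask which architectures give the same guarantee for \map. Questions of this kind have been studied for constraint satisfaction \cite{GSS,Grohe,Marx} and for marginal inference in graphical models \cite{CSH,KBG}, where treewidth emerges as the deciding parameter.

For \spns, \map\ is easy when the children of each sum node have disjoint supports, a property called selectivity \cite{Latent}. Conaty, Mau\'a and de Campos \cite{Conaty} analyzed the general problem by height. At height two, with $m$ internal nodes, a factor $m-1$ is achievable and a factor $(m-1)^c$ is \np-hard for every $c<1$. In trees of height three and size $s$, even a factor $2^{s^c}$ is \np-hard. Mei et al.\ \cite{Mei} independently obtained the latter factor without the height restriction. Subsequent solvers rely on search, circuit transformations or sampling \cite{Mei,Choi,Shorvon}. Conaty et al.\ ended their paper by suggesting that features other than height may govern the hardness of the problem, and left their identification open.

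Here we identify these features for tree-shaped networks, the kind produced by \textsc{LearnSPN} \cite{Gens} and used in the hardness proofs of \cite{Conaty}. Join every (binary) sum node to each variable in its scope. We prove that the \emph{treedepth} of this graph decides whether exact \map\ is polynomial, and that its \emph{treewidth} decides whether there is a fully polynomial-time approximation scheme (\fptas). Earlier lower bounds exhibit particular hard architectures. Ours apply to every recursively enumerable class on which our algorithms fail to be polynomial, so no other restriction on tree architectures can give either guarantee. Table~\ref{tab} lists the results. The lower bounds assume only $\fpt\neq\wone$, that is, that $k$-cliques in $\nu$-vertex graphs cannot be detected in time $f(k)\nu^{O(1)}$ for any computable $f$.

\begin{table}\centering
\begin{tabular}{lll}
\toprule
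\textsc{Scope graphs of the class} & \textsc{Impossible} & \textsc{Possible}\\ \midrule
bounded treedepth & -- & exact\\
bounded treewidth, unbounded treedepth & exact & \fptas\\
unbounded treewidth & \fptas & $2^s$ \cite{Conaty}\\
\quad if the class is also closed under copying & $2^{s^c}$ & $2^s$ \cite{Conaty}\\ \bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for \map\ on a recursively enumerable class of tree architectures, assuming $\fpt\neq\wone$. Here $s$ is the input size and $c<1$ is arbitrary.}
\label{tab}
\end{table}

The scope graph is essentially the graph of the bipartite Bayesian network that Zhao et al.\ \cite{Zhao} associate with an \spn. The closest earlier algorithm is de Campos's \fptas\ for Bayesian networks \cite{deCampos}. We share its idea of rounding on a logarithmic scale, but do not need its bounds on domain sizes or numbers of parents. Our exact algorithm nests a known technique for convex maximization in fixed dimension \cite{GS,Onn}; convexity has also been used to prune candidates in weighted automata \cite{Dymetman}. The lower bounds come from showing that, in an \emph{arbitrary} tree architecture, all sum nodes can simultaneously be made to compute squares of independently chosen sums.

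Section~\ref{sec:spns} fixes the definitions, and Section~\ref{sec:results} proves the classification. Section~\ref{sec:examples} applies it to concrete families, and Section~\ref{sec:conclusion} states what remains open.

\section{Sum-Product Networks}\label{sec:spns}

Variables $X_1,\dots,X_n$ have finite domains, and $[N]=\{0,\dots,N-1\}$. In this paper an \spn\ is a rooted tree. Each leaf holds a distribution over one variable, given as a table of rationals. The scope $\scope(v)$ of a node is the set of variables at or below it. A product node multiplies children with disjoint scopes. A sum node takes a rational convex combination of children with equal scopes. We write $S_v(x)$ for the value of node $v$ and $S(x)$ for that of the root. Constructions may use unnormalized positive tables, since a bottom-up pass normalizes them, keeps the tree, and divides $S$ by a known rational \cite{Theory}.

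Choosing one child at every sum node determines which nodes are \emph{reached} from the root. Exactly one leaf per variable is reached. If the choices are made independently according to the weights, $S(x)$ is the expected product of the reached leaves.

The \emph{architecture} $A$ of an \spn\ is what remains after erasing weights, domains and tables; $|A|$ is its number of nodes.

\begin{definition}[\map\ on a class $\cA$ of architectures]
The input, of bit size $s$, is an \spn\ $S$ with architecture in $\cA$ together with evidence $e$. The task is to find a configuration consistent with $e$ whose value is the largest possible, denoted $\opt$.
\end{definition}

An $\alpha$-approximation algorithm returns in polynomial time a consistent $x$ with $\alpha S(x)\geq\opt$. An \fptas\ achieves $\alpha=1+\varepsilon$ in time polynomial in $s$ and $1/\varepsilon$, for $0<\varepsilon\le1$. Summing a variable out amounts to giving it a one-element domain, so our algorithms also cover marginal \map\ for every query set.

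We regard a sum node with $d$ children as $d-1$ nested binary sum nodes. Weights translate between the two forms in polynomial time, and unless stated otherwise all sum nodes are binary.

\begin{definition}[Scope graph]
The scope graph $B(A)$ is the bipartite graph on the sum nodes and variables of $A$ in which $u$ is adjacent to $X$ when $X\in\scope(u)$.
\end{definition}

\begin{figure}\centering
\begin{tikzpicture}[thick,every node/.style={draw,circle,inner sep=1pt,minimum size=5.5mm,font=\scriptsize}]
\node[label=left:$r$] (r) at (0,4) {$+$};
\node (p) at (-1.5,3) {$\times$}; \node (q) at (1.5,3) {$\times$};
\node[label=left:$u$] (u) at (-2.2,2) {$+$}; \node[label=right:$v$] (v) at (2.2,2) {$+$};
\node (a) at (-.7,2) {$X_3$}; \node (b) at (.7,2) {$X_1$};
\draw (r)--(p)--(u) (p)--(a) (r)--(q)--(v) (q)--(b);
\foreach \x/\t/\i/\j in {-3/u/1/2,-1.4/u/1/2,1.4/v/2/3,3/v/2/3}{
 \node (m) at (\x,1) {$\times$};
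 \node (l) at (\x-.4,0) {$X_\i$}; \node (k) at (\x+.4,0) {$X_\j$};
 \draw (\t)--(m)--(l) (m)--(k);}
\node (R) at (7,3.4) {$r$}; \node (U) at (6.3,.6) {$u$}; \node (V) at (7.7,.6) {$v$};
\node (A) at (5.6,2) {$X_1$}; \node (B) at (7,2) {$X_2$}; \node (C) at (8.4,2) {$X_3$};
\draw (R)--(A)--(U)--(B)--(V)--(C)--(R)--(B);
\end{tikzpicture}
\caption{An architecture and its scope graph.}\label{fig}
\end{figure}

Figure~\ref{fig} gives an example. The treewidth and treedepth of $A$ are those of $B(A)$. Recall that a tree decomposition assigns to each vertex $v$ a subtree $T_v$ of a fixed tree, so that adjacent vertices get intersecting subtrees. The bag at a tree node consists of the vertices whose subtrees contain that node. The \emph{treewidth} is the least possible maximum bag size, minus one. We use the Helly property: pairwise intersecting subtrees have a common node.

The \emph{treedepth} of the empty graph is $0$, and that of a disconnected graph is the maximum over its components. That of a connected graph $G$ is one plus the minimum treedepth of $G-v$ over its vertices $v$. Treedepth exceeds treewidth and does not increase in subgraphs. A graph of treedepth $t$ contains a path on $t$ vertices, as a depth-first search shows.

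A class is \emph{closed under copying} if, with each $A$, it contains the product of any number of copies of $A$ on disjoint variables. \emph{Splitting} a variable $X$ replaces every leaf on $X$ by a product of leaves on new variables $X^1,\dots,X^b$. A class is \emph{closed under splitting} if this operation never leaves it.

\section{Complexity Results}\label{sec:results}

To prove hardness for an arbitrary class, we must encode a hard problem in an architecture that we do not get to design. The first lemma makes this possible. Near the uniform distribution, the nesting of sums and products has no effect to second order, and only the scopes matter.

\begin{lemma}\label{lem:quad}
Let $A$ have $m$ sum nodes and $n$ variables, and let
\begin{equation}\label{eq:Q}
Q(x)=\sum_u F_u(x)^2+\sum_j h_j(x_j),\qquad F_u(x)=\sum_{X_j\in\scope(u)}f_{uj}(x_j),
\end{equation}
where $u$ ranges over the sum nodes and $f_{uj},h_j$ are integer tables with entries of absolute value at most $M$, $M\geq1$. In polynomial time one can build an \spn\ $S$ with architecture $A$ and positive rationals $\kappa,\delta$, with $1<1/\delta\le(2^{m+1}nM)^{O(1)}$, such that for all $x$
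\[
\bigl|\kappa S(x)-1-\tfrac12\delta^2Q(x)\bigr|\le\tfrac18\delta^2 .
\]
\end{lemma}

\begin{proof}
Give every sum node the weights $9/25$ and $16/25$, and let the sum nodes choose children independently with these probabilities. Node $u$ is reached with probability $\rho_u^2$, where $\rho_u$ is a product of factors $3/5$ and $4/5$. If $u$ is reached, put $\xi_u=4/(3\rho_u)$ when it chooses its first child and $\xi_u=-3/(4\rho_u)$ when it chooses its second. Otherwise put $\xi_u=0$. Then $|\xi_u|\le2^m$, and
\[
\E\xi_u=0,\qquad \E\xi_u^2=1,\qquad \E\xi_u\xi_v=0\quad(u\ne v).
\]
For the last identity, assume by symmetry that $v$ is not an ancestor of $u$. Conditioning on all choices except the one at $v$ fixes $\xi_u$ and leaves $\xi_v$ with mean zero.

Let $g_j=(h_j+\sum_u f_{uj}^2)/2$. Give a leaf on $X_j$ the table
\[
\bigl(1+\delta^2g_j(x_j)\bigr)\prod_u\bigl(1+\delta\,\xi_u f_{uj}(x_j)\bigr),
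\]
where $u$ ranges over the sum ancestors of the leaf and $\xi_u$ has the value it takes when that leaf is reached. The sum ancestors of the reached leaf on $X_j$ are exactly the reached sum nodes with $X_j$ in their scope. Hence the unnormalized network, which we write as $\kappa S$, computes
\[
\E\Bigl[\prod_j(1+\delta^2g_j)\prod_{u,j}(1+\delta\xi_uf_{uj})\Bigr].
\]
As a polynomial in $\delta$, this has constant term $1$ and no linear term. Its quadratic coefficient is
\[
\sum_jg_j+\frac12\E\Bigl[\Bigl(\sum_u\xi_uF_u\Bigr)^2-\sum_{u,j}\xi_u^2f_{uj}^2\Bigr]=\frac12Q .
\]
With $R=2^m(m+1)nM$, all coefficients are bounded in absolute value by those of $\exp(R\delta+R^2\delta^2)$. For $\delta\le1/R$, the terms of degree at least three therefore total at most $e^2R^3\delta^3$ in absolute value. Taking $\delta=1/(64R^3)$ makes this at most $\delta^2/8$ and makes all tables positive.
\end{proof}

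Next we turn squares into arbitrary pairwise interactions. A \emph{pattern} in $A$ is a subgraph $B'$ of $B(A)$ whose degrees all lie between 1 and 3. Its \emph{contact graph} $H$ has the sum nodes of $B'$ as vertices, two being adjacent if they have a common neighbor in $B'$. Orient its edges arbitrarily. For integer tables $a_u$ and $c_e$, define
\begin{equation}\label{eq:V}
V(z)=\Bigl(\sum_{u\in H}a_u(z_u)\Bigr)^2+\sum_{e=(u,v)}c_e(z_u,z_v),\qquad z_u\in[N].
\end{equation}

\begin{lemma}\label{lem:sim}
Let the entries of the tables in \eqref{eq:V} have absolute value at most $M$, $M\geq1$. Suppose that all $a_u$ vanish, or that some sum node $r$ outside $B'$ has all variables of $B'$ in its scope. In time polynomial in $|A|$, $N$ and $\log M$, one can build an \spn\ with architecture $A$ and positive rationals $\gamma,\varepsilon$, with $1<1/\varepsilon\le(2^{|A|}NM)^{O(1)}$, such that without evidence
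\[
\max V\ge0\ \Rightarrow\ \opt>(1+\varepsilon)\gamma,\qquad\quad \max V<0\ \Rightarrow\ \opt\le\gamma .
\]
The same can be achieved over Boolean variables after splitting variables of $A$.
\end{lemma}

\begin{proof}
It suffices to build $Q$ as in \eqref{eq:Q}, with entries bounded by $(|A|NM)^{O(1)}$, such that $\max Q\ge0$ if and only if $\max V\geq0$. Since $Q$ is integral, Lemma~\ref{lem:quad} then gives the claim with $\gamma=(1-3\delta^2/8)/\kappa$ and $\varepsilon=\delta^2/4$.

Introduce integer \emph{slots}. Each $u\in H$ has a slot $z_u\in[N]$, stored at a neighbor of $u$ in $B'$. Each edge $e$ has slots $p_e,q_e\in\{-N^2,\dots,N^2\}$, stored at a common neighbor of its ends in $B'$. A variable stores at most nine slots, and its domain is the product of their ranges. Variables that store nothing are Boolean and have zero tables.

Let $H$ have $\ell$ vertices; its degrees are at most six. Put $K=100\ell^2N^3M^2$. Define $c_e(p)=c_e(z,z')$ if $p=z+Nz'$ with $z,z'\in[N]$, and $c_e(p)=0$ otherwise. For $u\in H$ set
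\[
F_u=K^3z_u+G_u,\qquad G_u=\sum_{e=(u,v)}(p_e+q_e)+N\sum_{e=(v,u)}(p_e-q_e).
\]
Set $F_r=K\sum_ua_u(z_u)$ if $r$ is needed, and set all other $F$'s to zero. The unary part of $Q$ is
\[
h=-K^6\sum_uz_u^2-K^3\sum_{e=(u,v)}\bigl(p_e^2+q_e^2+2z_u^2+2N^2z_v^2\bigr)+K^2\sum_ec_e(p_e).
\]
Every term involves a single slot, and each $F$ uses only slots stored in the scope of its node. So $Q$ has the form \eqref{eq:Q}. Expanding the squares gives
\begin{align*}
Q={}&-K^3\sum_{e=(u,v)}\bigl[(p_e-z_u-Nz_v)^2+(q_e-z_u+Nz_v)^2\bigr]\\
&+K^2\Bigl[\Bigl(\sum_ua_u(z_u)\Bigr)^2+\sum_ec_e(p_e)\Bigr]+\sum_uG_u^2 .
\end{align*}
The bracket multiplying $K^2$ is at most $4\ell^2M^2\le K-1$, and $0\le\sum G_u^2\le144\ell N^6<K^2$. Thus $Q<0$ unless the first sum vanishes. For each $z$ it vanishes for exactly one choice of $p,q$, and then $Q\geq0$ if and only if $V(z)\geq0$.

For the Boolean version, replace a slot $y\in\{\alpha,\dots,\beta\}$ by bits $b_{\alpha+1},\dots,b_\beta$, and split each variable into the bits of its slots. In $h$ and in the $F$'s, replace each function $\varphi(y)$ by
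\[
\varphi(\alpha)+\sum_ib_i\bigl(\varphi(i)-\varphi(i-1)\bigr).
\]
Strings of the form $1\cdots10\cdots0$ reproduce the old values of $Q$. Any other string has $b_i=0$ and $b_{i+1}=1$ for some $i$; exchange these two bits. For $u\in H$, this leaves $F_u$ unchanged, because $F_u$ is linear in the slots. The second differences of $h$ in each slot are at most $-2K^3+4K^2M$, so $h$ grows by at least $2K^3-4K^2M$. Finally, $F_r^2$ always lies between $0$ and $K^2(2\ell NM)^2$. Hence $Q$ strictly increases, and its maximum is the same as before.
\end{proof}

When $H$ is a path, the second sum in \eqref{eq:V} can be maximized by dynamic programming. Our last tool says that the single square destroys this. Its threefold recursion is modeled on the lower bounds for parametric shortest paths of Carstensen \cite{Carstensen} and Mulmuley and Shah \cite{MS}; see also Gajjar and Radhakrishnan \cite{GR}, who use a variance penalty as we do.

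\begin{lemma}\label{lem:path}
Given a graph $\Gamma$ on $[\nu]$ and $k\ge2$, one can build in time $2^{O(k)}\nu^{O(1)}$ a function \eqref{eq:V} on a path with $L=\binom k2(2\cdot3^k-1)$ vertices, such that $\max V\geq0$ if and only if $\Gamma$ has a $k$-clique.
\end{lemma}

\begin{proof}
A \emph{program} is a sequence of instructions acting on an integer register $z$, initially zero. Costs depend on a real parameter $\lambda$. There are two kinds of instruction.
\begin{itemize}
\item A \emph{probe} with coefficient $\alpha$ leaves $z$ unchanged and costs $\alpha z\lambda$.
\item A \emph{step} guesses $g\in[\nu]$, costs $b(z,g)$, and then adds $g$ to $z$ or subtracts it. The table $b$, the sign and a \emph{level} in $\{1,\dots,k\}$ are part of the instruction.
\end{itemize}
A \emph{run} is a choice of all guesses. It is \emph{consistent} if guesses of equal level agree. For a run, let $\Phi(\lambda)$ be $\lambda^2$ plus its total cost. We build programs $\Pi_0,\dots,\Pi_k$ with the property
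\begin{equation}\label{eq:inv}
\min_\lambda\Phi=0\ \text{ on consistent runs},\qquad \min_\lambda\Phi\ge1\ \text{ on all other runs}.
\end{equation}
Each has fewer than $\binom k23^k$ steps, so always $|z|\le R:=\nu\binom k23^k$. The tables $b$ are defined on this whole range.

Program $\Pi_0$ consists of $\binom k2$ probes with coefficient zero. Suppose that $\Pi_{i-1}$ has $p$ probes. Let $T=1+R\sum|\alpha|+\sum\max|b|$, with sums over its probes and steps, and let $D=8p\nu T$. Obtain $\Pi_i$ by replacing each probe, with coefficient $\alpha$, by the following block:
\begin{enumerate}
\item a probe with coefficient $\alpha+D/p$;
\item a step of level $i$ that adds its guess $g$ and costs $-\alpha Dzg+D^2g^2/(2p)$;
\item a probe with coefficient $-2D/p$;
\item a step of level $i$ that subtracts its guess $g'$ and costs $D^2g'^2/(2p)$;
\item a probe with coefficient $D/p$.
\end{enumerate}
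A block entered with register value $z$ has total cost
\[
\alpha z(\lambda-Dg)+\frac{(\lambda-Dg)^2+(\lambda-Dg')^2}{2p}-\frac{\lambda^2}{p}.
\]
Over the $p$ blocks, the last terms cancel the $\lambda^2$ in $\Phi$.

If all $2p$ new guesses equal $g$, every block restores the register. The old guesses then form a run of $\Pi_{i-1}$, and $\Phi(\lambda)$ equals the function of that run evaluated at $\lambda-Dg$. So \eqref{eq:inv} is inherited. Otherwise the new guesses have some mean $\bar g$ and variance at least $1/(4p)$. With $\mu=\lambda-D\bar g$, we get
\[
\Phi\ \ge\ \mu^2+\frac{D^2}{4p}-T\bigl(|\mu|+D\nu\bigr)\ \ge\ 8p\nu^2T^2-\frac{T^2}4\ \ge\ 1 .
\]
This proves \eqref{eq:inv}. All coefficients and tables are integral. Each round changes $\log T$ to at most $2\log T+O(k+\log\nu)$, so all numbers have $2^{O(k)}\log\nu$ bits.

Program $\Pi_k$ has $L$ instructions. Each probe of $\Pi_0$ has become a segment containing steps of every level. Assign one segment to each pair $\{i,j\}$ of levels. Give each instruction a vertex of the path. The value of that vertex records the register before the instruction, the guess it makes, and the most recent guesses of levels $i$ and $j$ in its segment (zero where undefined). There are $N=O(R\nu^3)$ possible values.

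Conditions on consecutive values express that the values describe a run and that, at the end of each segment, the two remembered guesses are adjacent in $\Gamma$. Put into $c_e$ a penalty for violating these conditions, large enough to force $V<0$. For a run, $\Phi=\lambda^2+a\lambda+b$, where $a$ is the sum of $\alpha z$ over probes and $b$ is the total cost of the steps. Let the tables $a_u$ hold the terms of $a$, and add to the tables $c_e$ the terms of $-4b$. When no condition is violated, $V=a^2-4b=-4\min_\lambda\Phi$. By \eqref{eq:inv}, $V\geq0$ is attainable exactly when some consistent run guesses $k$ pairwise adjacent vertices.
\end{proof}

We can now rule out exact inference.

\begin{theorem}\label{thm:tdhard}
Let $\cA$ be recursively enumerable and of unbounded treedepth. Unless $\fpt=\wone$, \map\ on $\cA$ has no polynomial-time algorithm, even without evidence. If $\cA$ is closed under splitting, this holds over Boolean variables.
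\end{theorem}

\begin{proof}
Given $\Gamma$ and $k$, take $L$ and $V$ from Lemma~\ref{lem:path}. Enumerate $\cA$ until some $B(A)$ contains a path on $4L+4$ vertices. The time spent and $|A|$ are bounded by a computable function of $k$.

The sum nodes without sum ancestors have pairwise disjoint scopes, and the scope of every other sum node lies inside one of these. So all variables of the path lie in the scope of one such node $r$. Delete $r$ from the path if it occurs there. What remains contains a subpath $B'$ with exactly $L$ sum nodes, and the contact graph of $B'$ is a path. Lemma~\ref{lem:sim} now turns $V$ into a \map\ instance of size $f(k)\nu^{O(1)}$ whose optimum reveals whether $\Gamma$ has a $k$-clique.
\end{proof}

Every remaining class turns out to be tractable. Both of our algorithms begin with the same preprocessing. Remove the domain values excluded by the evidence, and stop if the evidence has probability zero. All values $S(x)$ are multiples of $1/\Delta$, where $\Delta\le2^s$ is the product of the denominators in the input. In particular, $\opt\ge2^{-s}$.

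Given $\varepsilon\le1$, replace each zero weight or table entry by $\varepsilon2^{-2s}$. Since $S(x)$ is a sum of at most $2^s$ products of parameters in $[0,1]$, it grows by at most $\varepsilon2^{-s}\le\varepsilon\,\opt$. Put $y_v=\ln S_v$ in the modified network; $|y_v|$ is polynomial in $s$ and $\log(1/\varepsilon)$. A configuration that maximizes $y_{\mathrm{root}}$ within additive error $\varepsilon$ has original value at least $(1-2\varepsilon)\opt$. For $\varepsilon=2^{-s-2}$, it is therefore optimal.

Finally, define the \emph{factors} of a node. For a sum node or leaf, $\fac(v)=\{v\}$. For a product node, $\fac(v)$ is the union of the factors of its children. Thus $y_v=\sum_{c\in\fac(v)}y_c$.

\begin{theorem}\label{thm:exact}
On architectures of treedepth at most $t$, $t\geq2$, \map\ can be solved exactly in time $s^{t^{O(t)}}$.
\end{theorem}

\begin{proof}
A \emph{subproblem} consists of a set $W$ of free variables, values for the other variables, and disjoint groups $U_1,\dots,U_d$ of sum nodes or leaves. No member of $U=\bigcup U_i$ may lie below another. For an assignment $x$ to $W$, let $Y(x)\in\mathbb R^d$ have coordinates $Y_i(x)=\sum_{c\in U_i}y_c(x)$. An \emph{$\eta$-cover} is a set $C$ of assignments with
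\[
\max_{x\in C}\pi\cdot Y(x)\ \ge\ \max_x\pi\cdot Y(x)-\eta\qquad\text{for all }\pi\in[0,1]^d .
\]
The graph $G$ of the subproblem is the subgraph of $B(A)$ induced by $W$ and by those sum nodes, at or below members of $U$, whose scopes meet $W$.

Let $\theta=\varepsilon/(2ts)$ with $\varepsilon=2^{-s-2}$. By induction on $\tau$, we compute a $2\theta\tau|W|$-cover whenever $G$ has treedepth at most $\tau$. This suffices: take all variables free and $U_1=\fac(\mathrm{root})$, and return the member of the cover with the largest original value. For $\tau=0$, the set $W$ is empty and there is nothing to do.

Suppose first that $G$ is connected. We obtain the smaller error $2\theta(\tau-1)|W|$. Find a vertex $v$ such that $G-v$ has treedepth at most $\tau-1$. If $v$ is a variable, fix it to each of its values, recurse, and take the union of the covers.

If $v$ is a sum node, let $c\in U_i$ be the member of $U$ at or above it. Every neighbor of $v$ is a neighbor of $c$. Hence $G-c$ is isomorphic to a subgraph of $G-v$, and also has treedepth at most $\tau-1$. Let $c$ have children $c_0,c_1$ and weights $w_0,w_1$. \emph{Open} $c$: remove it from $U_i$ and add the two groups $\fac(c_0)$ and $\fac(c_1)$. The new subproblem has graph $G-c$; call its vector $Y'$.

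Any $\eta$-cover for $Y'$ is one for $Y$. To see this, fix $\pi$, let $x^*$ maximize $\pi\cdot Y$, and put $\lambda_\sigma=w_\sigma S_{c_\sigma}(x^*)/S_c(x^*)$. By concavity of the logarithm,
\[
y_c(x)-y_c(x^*)=\ln\sum_\sigma\lambda_\sigma e^{y_{c_\sigma}(x)-y_{c_\sigma}(x^*)}\ \ge\ \sum_\sigma\lambda_\sigma\bigl(y_{c_\sigma}(x)-y_{c_\sigma}(x^*)\bigr).
\]
With $\pi'=(\pi,\pi_i\lambda_0,\pi_i\lambda_1)\in[0,1]^{d+2}$, it follows that
\[
\pi\cdot\bigl(Y(x)-Y(x^*)\bigr)\ \ge\ \pi'\cdot\bigl(Y'(x)-Y'(x^*)\bigr).
\]
Some member of the cover makes the right side at least $-\eta$, as required.

Now let $G$ have components with variable sets $W_1,\dots,W_r$, all of which are nonempty. The free variables of each member of $U$ lie in a single $W_l$. Thus, up to a constant, $Y=\sum_lY^l$, where $Y^l$ belongs to a subproblem whose graph is the $l$th component. Compute covers $C_l$ by the connected case. For $x\in C_l$, compute a rational vector $\hat Y^l(x)$ within $\ell_1$-distance $\theta$ of $Y^l(x)$.

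Consider the hyperplanes $\pi\cdot(\hat Y^l(x)-\hat Y^l(x'))=0$ in $\mathbb R^d$, over all $l$ and all $x,x'\in C_l$ with distinct vectors. For each full-dimensional cell of their arrangement, pick an interior point $\pi$. Choose a maximizer of $\pi\cdot\hat Y^l$ in every $C_l$, and put the concatenation into $C$. These choices remain maximizers on the closure of the cell, and the closures cover $\mathbb R^d$. So for every $\pi\in[0,1]^d$, some member of $C$ loses at most
\[
\sum_l\bigl(2\theta(\tau-1)|W_l|+2\theta\bigr)\le2\theta\tau|W| .
\]

Throughout the recursion $d\le2t+1$. An arrangement of $J$ hyperplanes has $(J+2)^{O(d)}$ cells. Inserting the hyperplanes one at a time and using linear programming finds a point in each, in time polynomial in this bound and the bit lengths. Logarithms are needed only to polynomially many bits, and $v$ can be found in time $s^{O(t)}$ from the definition of treedepth. The running time, which also bounds the cover size, thus satisfies $T_\tau\le(sT_{\tau-1})^{O(t)}$. This gives the stated bound.
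\end{proof}

Exact inference is thus governed by treedepth. For approximation the boundary moves to treewidth. We use two published results.
\begin{itemize}
\item For every $k$, every graph of sufficiently large treewidth has a subgraph of maximum degree three and treewidth at least $k$, namely a subdivided wall \cite{RS}.
\item Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. Given $H\in\mathcal H$ and a relation on $[N]$ for each edge, one cannot decide in time $f(H)N^{O(1)}$, with $f$ computable, whether some assignment satisfies all relations, unless $\fpt=\wone$ \cite{GSS,Grohe}; see \cite{Marx} for this formulation.
\end{itemize}

\begin{theorem}\label{thm:twhard}
Let $\cA$ be recursively enumerable and of unbounded treewidth, and assume $\fpt\ne\wone$. Then \map\ on $\cA$ has no \fptas. If $\cA$ is closed under copying, it has no $2^{s^c}$-approximation algorithm for any $0\le c<1$. Both statements hold without evidence, and over Boolean variables if $\cA$ is closed under splitting.
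\end{theorem}

\begin{proof}
Let $\mathcal H$ be the class of contact graphs of patterns in members of $\cA$. It is recursively enumerable. The neighbors of a variable in a pattern form a clique of size at most three in the contact graph $H$. Attaching one new bag per variable to a decomposition of $H$ shows that the pattern has treewidth at most the larger of 3 and the treewidth of $H$. By the first result above, $\mathcal H$ has unbounded treewidth.

Given relations on some $H\in\mathcal H$, enumerate $\cA$ to find an architecture $A$ with contact graph $H$. Let $a_u=0$, and let $c_e$ be $0$ on allowed pairs and $-1$ on the others. The relations are satisfiable exactly when $\max V\geq0$. Lemma~\ref{lem:sim} gives an instance whose size $s_0$ and inverse gap $1/\varepsilon$ are at most $f(H)N^{O(1)}$. A $(1+\varepsilon)$-approximate solution has value above $\gamma$ exactly in the satisfiable case. An \fptas\ would therefore contradict the second result.

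Under copying, amplify the gap as in \cite{Park,Conaty}. The product of $q$ copies has optimum above $2^{\varepsilon q}\gamma^q$ in the satisfiable case, and at most $\gamma^q$ otherwise. Its size is $s=O(qs_0\log q)$. For fixed $c<1$, some $q$ polynomial in $s_0/\varepsilon$ satisfies $\varepsilon q\ge s^c$. A $2^{s^c}$-approximation then separates the two cases.
\end{proof}

The converse holds here as well.

\begin{theorem}\label{thm:fptas}
On architectures of treewidth at most $k$, $k\geq1$, a $(1+\varepsilon)$-approximate \map\ configuration can be found in time $(s/\varepsilon)^{O(k)}$.
\end{theorem}

\begin{proof}
After preprocessing and rescaling $\varepsilon$, it suffices to maximize $y_{\mathrm{root}}$ within additive error $\varepsilon$. Compute a decomposition of $B(A)$ of width $O(k)$ in time $2^{O(k)}s^{O(1)}$ \cite{Korhonen}. Make it rooted and binary.

Call a sum node or leaf \emph{local} if its scope lies within some bag, and \emph{spread} otherwise. Leaves are local, and the sum ancestors of a spread node are spread. The \emph{items} are the factors of the root and the factors of the children of spread nodes. In particular, every spread node is an item.

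We assign each item $c$ a \emph{home} bag. The home must contain $\scope(c)$ if $c$ is local, and $c$ itself if $c$ is spread. It must also contain the nearest sum ancestor $u$ of $c$, if there is one. Only the last requirement needs an argument. If $c$ is local, the subtrees $T_u$ and $T_X$, $X\in\scope(c)$, intersect pairwise, so they share a node. If $c$ is spread, the Helly property gives $X,X'\in\scope(c)$ with disjoint subtrees. Both $T_c$ and $T_u$ meet $T_X$ and $T_{X'}$, so both contain the path between them.

Let $\theta=\varepsilon/(2s)$. Using a fixed rounding procedure, define an integer $\hat y_c(x)$ for every item. For local $c$, it is within $1$ of $y_c(x)/\theta$ and depends only on $\scope(c)$. For spread $c$, with children $c_0,c_1$ and weights $w_0,w_1$, it depends only on the totals
\[
Z_{c,\sigma}=\sum_{c'\in\fac(c_\sigma)}\hat y_{c'},\qquad\sigma=0,1,
\]
and is within $1$ of $\theta^{-1}\ln(w_0e^{\theta Z_{c,0}}+w_1e^{\theta Z_{c,1}})$. This expression is 1-Lipschitz in the maximum norm. By induction, $|\hat y_c-y_c/\theta|$ is at most the number of items at or below $c$. Hence $\theta\sum_{c\in\fac(\mathrm{root})}\hat y_c$ is within $\varepsilon/2$ of $y_{\mathrm{root}}$, and it remains to maximize this sum exactly.

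A \emph{state} of a bag assigns values to its variables. For each spread node $u$ in the bag and each $\sigma$, it also specifies two integers: a guess for $Z_{u,\sigma}$, and the partial sum contributed by factors whose homes are at or below the bag. These integers range over $(s/\varepsilon)^{O(1)}$ values, so a bag has $(s/\varepsilon)^{O(k)}$ states. A state determines $\hat y_c$ for each item with that home. Impose the following conditions.
\begin{itemize}
\item Adjacent bags agree on their shared variables and guesses.
\item Each partial sum for $u$ equals the contribution of the factors with that home, plus the partial sums in the child bags that contain $u$.
\item In the highest bag containing $u$, its partial sums equal its guesses.
\end{itemize}
All factors of the children of $u$ have their homes in $T_u$. So, by induction from the bottom of the network, the conditions force every guess to be correct. Systems of states satisfying them thus correspond exactly to configurations $x$. Each condition involves one bag and its children, and the objective is a sum of functions of single states. Dynamic programming therefore finds the maximum within the stated time.
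\end{proof}

The four theorems together give the classification.

\begin{corollary}\label{cor:main}
Assume $\fpt\neq\wone$, and let $\cA$ be any recursively enumerable class of tree architectures.
\begin{enumerate}
\item \map\ on $\cA$ is solvable in polynomial time if and only if $\cA$ has bounded treedepth.
\item It has an \fptas\ if and only if $\cA$ has bounded treewidth.
\item If $\cA$ is closed under copying, a $2^{s^c}$-approximation algorithm for some $c<1$ exists if and only if an \fptas\ exists.
\end{enumerate}
If $\cA$ is closed under splitting, the same equivalences hold over Boolean variables.
\end{corollary}

\section{Examples}\label{sec:examples}

A mixture of $d$ fully factorized distributions on $n$ variables has scope graph $K_{d-1,n}$. Its treewidth and treedepth are bounded exactly when $\min(d,n)$ is. Mixtures also show that closure under copying is needed in Corollary~\ref{cor:main}(3), since they admit a linear approximation factor \cite{Conaty}.

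Tractability does not require few sum nodes or small scopes. The next result covers all structured-decomposable trees of bounded height and bounded sum fan-in, with products of arbitrary fan-in.

\begin{corollary}
Fix $r$. Suppose that any two scopes of sum nodes are nested or disjoint, and that each variable labels at most $r$ leaves. Then \map\ is solvable exactly in polynomial time.
\end{corollary}

\begin{proof}
The nodes with $X$ in their scope form a tree that branches exactly at sum nodes, so $X$ has degree at most $r-1$ in $B(A)$. In a component with an edge, a sum node of maximal scope is adjacent to all variables of the component. Deleting it lowers all their degrees by one. By induction the treedepth is at most $r$, and Theorem~\ref{thm:exact} applies.
\end{proof}

Without nested scopes, all three regimes occur at one height. Let $G$ be a bipartite graph without isolated vertices, and take one variable per edge. For each vertex, form a sum of two products of leaves on its incident edges. Multiply these sum nodes over each side of $G$, and let the root add the two products. The resulting architecture $A(G)$ has height four, binary sums and four leaves per variable. Its scope graph is $G$ with every edge subdivided, plus the root. Under $\fpt\ne\wone$, Corollary~\ref{cor:main} gives:
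\begin{itemize}
\item for disjoint unions of stars, exact \map\ is polynomial;
\item for paths, there is an \fptas\ but no exact polynomial-time algorithm;
\item for grids, there is no \fptas.
\end{itemize}

The next theorem explains why Theorem~\ref{thm:tdhard} is not stated as \np-hardness. For the path family, \np-hardness would put all of \np\ in quasi-polynomial time. The proof is Gusfield's halving argument \cite{Gusfield}, applied to convex maximization as in \cite{Nikolova}.

\begin{theorem}
If $G$ is a path, \map\ on $A(G)$ is solvable exactly in time $s^{O(\log s)}$.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{thm:exact}, with $t=O(\log s)$, and open the root. This leaves two nonempty groups, and the graph is a path. From now on, always fix a middle variable. Each of its at most $s$ values leaves at most two paths, each with at most half of the free variables. Only two coordinates of $\pi$ matter. As their ratio increases, the maximizer of $\pi\cdot\hat Y^l$ over $C_l$ need change fewer than $|C_l|$ times. Two covers can therefore be combined into one of size at most $|C_1|+|C_2|$. The cover size grows by a factor of at most $2s$ at each of $O(\log s)$ levels.
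\end{proof}

Last, the exponent in Theorem~\ref{thm:exact} grows quickly with $t$. By the following result, a running time of $s^{2^{o(t)}}$ would solve every problem in \np\ in time $2^{N^{o(1)}}$ on inputs of length $N$.

\begin{theorem}
\map\ is \np-hard on networks with $n$ Boolean variables and treedepth $O(\log n)$.
\end{theorem}

\begin{proof}
Let $D_0$ be a leaf. Let $D_{i+1}$ be a sum with four children: a product of four copies of $D_i$, and three products of leaves. Its root counts as three binary sum nodes, so $D_i$ has $4^i$ variables and treedepth at most $3i+1$. We have
\begin{align*}
-(\sigma_1+\sigma_2+\sigma_3+\sigma_4)^2={}&(\sigma_1+\sigma_2-\sigma_3-\sigma_4)^2+(\sigma_1-\sigma_2+\sigma_3-\sigma_4)^2\\
&+(\sigma_1-\sigma_2-\sigma_3+\sigma_4)^2-\sum_{l=1}^4(2\sigma_l)^2 .
\end{align*}
Let $\sigma_l$ be the part of $\sum_ja_jx_j$ that belongs to the $l$th copy. By induction, $Q=-(\sum_ja_jx_j)^2$ has the form \eqref{eq:Q} on $D_i$ for all integers $a_j$, where $x_j\in\{-1,1\}$. Deciding whether $\max Q\geq0$ is the \np-hard partition problem, padded with zeros. Lemma~\ref{lem:quad} reduces it to \map\ in polynomial time.
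\end{proof}

\section{Conclusion}\label{sec:conclusion}

In tree-shaped sum-product networks, the difficulty of \map\ is decided by how the scopes of sum nodes overlap. Assuming $\fpt\ne\wone$, bounded treedepth of the scope graph is necessary and sufficient for exact polynomial-time inference, and bounded treewidth is necessary and sufficient for an \fptas. For classes closed under copying, the only alternative to an \fptas\ is inapproximability within $2^{s^c}$. A structure learner that must guarantee tractable \map\ for all parameter values therefore has to control these two quantities. We have not tested the algorithms experimentally, and their exponents are large.

Two questions remain. First, for classes of unbounded treewidth that are not closed under copying, we exclude an \fptas\ but do not determine the best approximation factor. Second, the lower bounds use the fact that distinct branches have distinct leaves. With shared nodes, a large mixture whose components all use the same leaves has a dense scope graph and a trivial \map\ problem. A classification for directed acyclic graphs will need a parameter that accounts for such sharing.

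\end{document}
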